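\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem*{rk}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ub}{\mathrm{ub}}
\newcommand{\sgn}{\mathrm{sgn}}

\title{Elementary Proofs for the Construction of\\ Multivariate Chebyshev Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note deals with best uniform approximation of a multivariate polynomial by polynomials of
lower degree. Dressler, Foucart, Joldes, de Klerk, Lasserre, and Xu deduced from Putinar's
Positivstellensatz that the error is the limit of two sequences of semidefinite programs.
We give a short proof of their theorem from first principles, the Positivstellensatz included.
The idea is that a high power of a polynomial of norm less than one has small Chebyshev
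coefficients, and that a sum-of-squares certificate for $1-u^2$ yields one for $1-u$.
We also prove their two explicit formulas, for $x_1^2x_2^2x_3$ on the ball and for
$x_1^2x_2x_3$ on the simplex, without any numerical verification.
\end{abstract}

\section{Introduction}

The Chebyshev polynomials of the first and second kinds are determined by
$T_k(\cos\theta)=\cos(k\theta)$ and $U_{k-1}(\cos\theta)\sin\theta=\sin(k\theta)$.
Two immediate consequences drive this note:
\begin{itemize}
\item the bound $|T_k|\le 1$ on $[-1,1]$ is witnessed by the identity
$1-T_k^2=(1-x^2)U_{k-1}^2$;
\item the coefficients of a polynomial in the basis $(T_k)$ are Fourier cosine coefficients,
so none of them exceeds in modulus twice its uniform norm on $[-1,1]$.
\end{itemize}

Write $\cP_n^d$ for the real polynomials in $d$ variables of total degree at most $n$,
and $\|\cdot\|_\Omega$ for the uniform norm on a nonempty compact set $\Omega\subseteq\bR^d$.
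For a polynomial $f$ of degree $N\ge n\ge 1$, the quantity of interest is
$$
E_{\cP_{n-1}^d}(f,\Omega):=\min_{p\in\cP_{n-1}^d}\|f-p\|_\Omega .
$$
If $f$ is a monomial of degree $n$ and $p$ is a minimizer, then $f-p$ is called a Chebyshev
polynomial. Three particular domains will appear: the hypercube $H=[-1,1]^d$, the euclidean
unit ball $B$, and the simplex $S=\{x: x_1,\ldots,x_d\ge 0,\ x_1+\cdots+x_d\le 1\}$.

The main theorem of \cite{DFJKLX}, Theorem 9 there, says that $E_{\cP_{n-1}^d}(f,\Omega)$ is the
limit of a hierarchy of semidefinite programs and also of the dual hierarchy. Its proof quotes
Putinar's Positivstellensatz. That result holds all the difficulty, since it can be read back from
the case $n=1$ (see the remark closing Section~\ref{SecConv}). A simpler proof must therefore
simplify the Positivstellensatz itself.

Our contribution is such a proof, built on the two facts listed above and on repeated squaring.
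Section~\ref{SecPrior} fixes the notation and separates what is borrowed from what is new.
Section~\ref{SecConv} proves the main theorem in full. Section~\ref{SecEx}, which can be read
independently, proves the two other new theorems of \cite{DFJKLX}, Theorems 10 and 11 there.
None of the cited results is assumed in our proofs.

\section{Prior Knowledge}
\label{SecPrior}

\subsection{Quadratic modules}

Given nonzero polynomials $g_1,\ldots,g_r$, put $g_0=1$ and
$$
\Omega=\{x\in\bR^d: g_1(x)\ge0,\ldots,g_r(x)\ge0\},\qquad
\cQ=\Big\{\sum_{h=0}^r\sigma_hg_h:\ \text{each $\sigma_h$ is a sum of squares}\Big\}.
$$
The quadratic module $\cQ$ is a convex cone that contains the squares and is stable under
multiplication by squares. Requiring $\deg(\sigma_hg_h)\le 2t$ for every $h$ defines the subcone
$\cQ_t$. These subcones increase with $t$ and their union is $\cQ$. The Archimedean condition is
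that $C-\|x\|_2^2\in\cQ$ for some $C>0$.\footnote{In \cite{DFJKLX}, this representation is asked to
hold on $\Omega$, which is assumed to have an interior point. It is then a polynomial identity,
as here. We will not need the interior point.} It forces $\Omega$ to be compact.

\subsection{Known proofs of the Positivstellensatz}

Under the Archimedean condition, every polynomial that is positive on $\Omega$ lies in $\cQ$.
The proofs known to us fall into three families.

\paragraph{Nonconstructive proofs.}
Putinar \cite{Put} combined a separation argument with operator theory. The algebraic proofs of
Jacobi \cite{Jac} and Marshall \cite[Theorem 5.4.4]{Mar} pass through maximal modules supplied by
Zorn's lemma. Burgdorf, Scheiderer, and Schweighofer \cite{BSS} use pure states, which come from
separation and the Krein--Milman theorem and must then be shown to be multiplicative.

\paragraph{Proofs through P\'olya's theorem.}
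The elementary proofs of Schweighofer \cite{Sch} and Averkov \cite{Ave} are the closest to ours.
They first subtract an element of $\cQ$ to gain positivity on a polytope. They then lift the
problem to a simplex in more variables, apply P\'olya's theorem on positive forms, and show that
the resulting products of affine functions belong to $\cQ$. We keep their subtraction, which is
Step~3 below, and dispense with the rest.

\paragraph{Proofs with degree bounds.}
On the hypercube, Gribling, de Klerk, and Vera \cite[Lemma 8 and Corollary 9]{GKV} showed that
$1-v\in\cQ$ if the Chebyshev coefficients of $v$ have $\ell_1$-norm at most one. This is our
Step~1. They use it to absorb the error of an approximation by sums of squares, which they
construct from Gaussian kernels. Sharp degree bounds for general Archimedean modules have since
been announced in \cite{BGH} and proved in \cite{ZG}. These works aim at more than we do and
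require much longer arguments.

\medskip

The step that we believe to be new is Step~2. It applies Step~1 to a power of the given
polynomial, so that no approximation has to be constructed. Taking powers to remove a
subexponential loss is of course a classical device. It is behind the spectral radius formula and
Newman's proof of Wiener's lemma \cite{New}. The identity \eqref{Root} below is classical too, and
it reflects the fact that an Archimedean module defines a $C^*$-seminorm, see \cite{Cim}.

\section{Convergence of the Computational Procedure}
\label{SecConv}

We begin with the Positivstellensatz. The identity $2(1\pm u)=(1\pm u)^2+(1-u^2)$ shows that,
for every polynomial $u$,
\begin{equation}
\label{Root}
1-u^2\in\cQ\quad\Longrightarrow\quad 1\pm u\in\cQ .
\end{equation}

\begin{thm}[Putinar]
\label{ThmPut}
Under the Archimedean condition, any polynomial $p$ with $p>0$ on $\Omega$ belongs to $\cQ$.
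\end{thm}

\begin{proof}
After a dilation of the variables, we have $1-\|x\|_2^2\in\cQ$, hence $1-x_i^2\in\cQ$ for all $i$.
After multiplying the $g_h$ by positive constants, we also have $g_h\le 1$ on $H$.

\medskip\noindent
\emph{Step 1: if $v\in\cP_D^d$ and $(2D+2)^d\|v\|_H\le 1$, then $1-v\in\cQ$.}
The property $1-u^2\in\cQ$ holds for $u=T_j(x_i)$, because $1-T_j(x_i)^2=(1-x_i^2)U_{j-1}(x_i)^2$.
It passes to products, because $1-u^2w^2=(1-u^2)+u^2(1-w^2)$. By \eqref{Root}, all the products
$T_k:=T_{k_1}(x_1)\cdots T_{k_d}(x_d)$ thus satisfy $1\pm T_k\in\cQ$.
Now expand $v=\sum_k c_kT_k$ over $k\in\{0,\ldots,D\}^d$. The $c_k$ are the cosine coefficients of
$v(\cos\theta_1,\ldots,\cos\theta_d)$, so $|c_k|\le 2^d\|v\|_H$ and $\sum_k|c_k|\le 1$. Hence
$$
1-v=\Big(1-\sum_k|c_k|\Big)+\sum_k|c_k|\,\big(1-\sgn(c_k)T_k\big)\in\cQ .
$$

\noindent
\emph{Step 2: if $p>0$ on $H$, then $p\in\cQ$.}
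Scale $p$ so that $p\le 1$ on $H$, and let $D=\deg(p)$. Then $u:=1-p$ has $\|u\|_H<1$, so
$$
(2mD+2)^d\,\|u\|_H^m\le 1
$$
when $m$ is a large enough power of two. Step 1 gives $1-u^m\in\cQ$. Halving the exponent
repeatedly by \eqref{Root}, we reach $p=1-u\in\cQ$.

\medskip\noindent
\emph{Step 3: if $p>0$ on $\Omega$, then $p\in\cQ$.}
For $j\ge1$, let
$$
p_j:=p-\sum_{h=1}^r g_h(1-g_h)^{2j}.
$$
For a real number $s\le 1$, the sequence $-s(1-s)^{2j}$ is nondecreasing in $j$, with limit $0$ if
$s\ge0$ and $+\infty$ if $s<0$. So $(p_j)$ is nondecreasing on $H$, with limit $p>0$ on
$H\cap\Omega$ and $+\infty$ on $H\setminus\Omega$. The relatively open sets
$\{x\in H:p_j(x)>0\}$ therefore increase and cover $H$. By compactness, one of them equals $H$.
For this $j$, Step~2 gives $p_j\in\cQ$, and $p-p_j\in\cQ$ by construction.
\end{proof}

We turn to the two programs of \cite{DFJKLX}, which are instances of Lasserre's hierarchy
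\cite{Las}. For $2t\ge N$, their values are
\begin{align}
\label{Primal}
\ub_t&:=\inf\big\{c:\ c\in\bR,\ p\in\cP_{n-1}^d,\ c\pm(f-p)\in\cQ_t\big\},\\
\label{Dual}
\ub'_t&:=\sup\big\{\lambda^+(f)-\lambda^-(f):\ \lambda^\pm\ge0\text{ on }\cQ_t,\
\lambda^+=\lambda^-\text{ on }\cP_{n-1}^d,\ \lambda^+(1)+\lambda^-(1)=1\big\},
\end{align}
where $\lambda^\pm$ are linear functionals on $\cP_{2t}^d$ and the value $+\infty$ is allowed.
In \cite{DFJKLX}, the second program is written in the coordinates
$y_\ell^\pm=\lambda^\pm(x^\ell)$. Its semidefinite constraints on Hankel matrices say that
$\lambda^\pm(g_hq^2)\ge0$ whenever $0\le h\le r$ and $\deg(q)\le t-\lceil\deg(g_h)/2\rceil$,
which is the same as $\lambda^\pm\ge0$ on $\cQ_t$. Here is the main theorem.

\begin{thm}
\label{ThmMain}
Suppose that $\Omega$ is nonempty and that the Archimedean condition holds. Let $f$ have degree
$N\ge n$. Then $(\ub_t)_{t\ge N/2}$ and $(\ub'_t)_{t\ge N/2}$ are nonincreasing sequences of upper
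bounds for $E:=E_{\cP_{n-1}^d}(f,\Omega)$, and
$$
\lim_{t\to\infty}\ub_t=\lim_{t\to\infty}\ub'_t=E .
$$
\end{thm}

\begin{proof}
Both sequences are nonincreasing since $\cQ_t\subseteq\cQ_{t+1}$. As in \cite{DFJKLX}, we check
that $E\le\ub'_t\le\ub_t$ and that $\lim_t\ub_t\le E$.

Let $\Phi(x)=\big(f(x),(x^\ell)_{|\ell|<n}\big)$. The point $(E,0)$ lies in the convex hull of
$\Phi(\Omega)\cup-\Phi(\Omega)$, a compact subset of a finite-dimensional space. Indeed, a
hyperplane separating them would give $\alpha\in\bR$ and $p\in\cP_{n-1}^d$ with
$\|\alpha f+p\|_\Omega<\alpha E$, whereas $\|\alpha f+p\|_\Omega\ge|\alpha|E$.
So $(E,0)$ is a convex combination $\sum_iw_i\varepsilon_i\Phi(\omega_i)$ with
$\varepsilon_i=\pm1$ and $\omega_i\in\Omega$. The functionals
$\lambda^\pm(q):=\sum_{i:\,\varepsilon_i=\pm1}w_iq(\omega_i)$ are feasible for \eqref{Dual} and
have value $E$. Thus $E\le\ub'_t$.

If $(c,p)$ is feasible for \eqref{Primal} and $\lambda^\pm$ is feasible for \eqref{Dual}, then
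$$
0\le\lambda^+(c-f+p)+\lambda^-(c+f-p)=c-\big(\lambda^+(f)-\lambda^-(f)\big).
$$
Thus $\ub'_t\le\ub_t$.

Finally, let $c>E$ and let $p$ be a best approximant to $f$. The two polynomials $c\pm(f-p)$ are
positive on $\Omega$. By Theorem~\ref{ThmPut}, they lie in $\cQ_t$ for all large $t$, and then
$\ub_t\le c$.
\end{proof}

\begin{rk}
Any proof of Theorem~\ref{ThmMain} also proves Theorem~\ref{ThmPut}. Take $n=1$ and a nonconstant
polynomial $f$ that is positive on $\Omega$, with maximum $M$ there. Then $E<M/2$, so there are
constants $c<M/2$ and $p$ with $c\pm(f-p)\in\cQ$. Evaluation at a maximizer of $f$ gives
$p\ge M-c>c$, whence $f=(c+f-p)+(p-c)\in\cQ$.
\end{rk}

\section{The Explicit Results}
\label{SecEx}

The two polynomials $P$ below, along with their extremal points, were discovered in \cite{DFJKLX}.
Each proof first bounds $|P|$ by the announced error $e$, and then excludes a polynomial $q$ of
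lower degree with $\|P-q\|_\Omega<e$. Two standard observations are used for this. Such a $q$ is
nonzero and has the sign of $P$ wherever $|P|=e$. Moreover, by averaging, it can be given the
symmetries that $P$ shares with the domain.

\subsection{The euclidean ball}

Here the argument of \cite{DFJKLX} is already short. We only condense it and replace its one
numerical evaluation by an inequality.

\begin{thm}
Let $a$ be the maximum over $[0,1]$ of $\varphi(t):=t(1-t)(1+t)^2/(4(1+2t)^2)$. Then
$E_{\cP_4^3}(x_1^2x_2^2x_3,B)=a$, and $P(x)=x_1^2x_2^2x_3+aT_3(x_3)$ is a Chebyshev polynomial.
\end{thm}

\begin{proof}
Let $\rho$ maximize $\varphi$. On $[1/2,1)$, the factor $t(1-t)$ has nonpositive derivative and
$(1+t)/(1+2t)$ has negative derivative, so $\varphi'<0$ there and $0<\rho<1/2$. Since
$1-T_3(t)=(1-t)(1+2t)^2$, we have $t(1-t^2)^2/4\le a(1-T_3(t))$ on $[0,1]$, with equality at
$\rho$. For $x\in B$ with $x_3=t\ge0$, it follows that
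$$
-a\le aT_3(t)\le P(x)\le t(1-t^2)^2/4+aT_3(t)\le a .
$$
As $P$ is odd in $x_3$, we get $\|P\|_B\le a$.

Suppose that $\|P-q\|_B<a$ with $q\in\cP_4^3$. We may take $q$ odd in $x_3$, even in $x_1$ and in
$x_2$, and symmetric in $x_1,x_2$. It is then a combination of $x_3$, $x_3^3$, and
$(x_1^2+x_2^2)x_3$, so on the sphere it equals $x_3L(x_3^2)$ with $L$ affine. But $P$ takes the
values $a,-a,a$ at points of the sphere of heights $\rho$ (with $x_1=x_2$), $1/2$ (with $x_2=0$),
and $1$. Hence $L$ changes sign twice, which is impossible.
\end{proof}

\subsection{The simplex}

The proof in \cite{DFJKLX} examines faces and critical points for the upper bound, and it checks
the null space of a $10\times10$ matrix numerically for the lower bound. We keep its identities
\eqref{Edge} and \eqref{Median}. The upper bound then follows by taking convex combinations, and the
lower bound by comparing the sums of the roots of two cubics.

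\begin{thm}
There is a unique $\tau\in[0,1/4]$ with $\max_{0\le y\le1/2}y(1-2y)(y-\tau)^2=\tau^2/18$.
With $c=-3/\tau$, one has $E_{\cP_3^3}(x_1^2x_2x_3,S)=1/(2c^2)$, and a Chebyshev polynomial is
\begin{align*}
P(x)=x_1^2x_2x_3+\frac1{2c^2}\big[&-16x_1^2(x_2+x_3)+16x_1(x_2+x_3)^2\\
&-2(64+12c+c^2)x_1x_2x_3+8x_2x_3-2(x_2+x_3)+1\big].
\end{align*}
\end{thm}

\begin{proof}
We start by locating $\tau$, which cannot be $0$. Its equation reads $\psi(\tau)=1/18$, where
$$
\psi(t):=\max_{0\le y\le 1/2}y(1-2y)(y/t-1)^2,\qquad 0<t\le1/4 .
$$
Because $y(1-2y)$ is symmetric about $1/4\ge t$, the maximum is attained in $[1/4,1/2)$, and so the
continuous function $\psi$ is strictly decreasing. The substitution $w=4y-1$ gives
$\psi(1/4)=\max_w w^2(1-w^2)/8=1/32$, and the choice $y=2/5$ gives $\psi(1/5)\ge2/25$.
Thus $\tau$ exists, is unique, and comes with a maximizer $\sigma$ such that
$$
1/5<\tau<1/4\le\sigma<1/2 .
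$$

The first step is to show that $R:=2c^2P$ satisfies $\|R\|_S\le1$. With $s=x_2+x_3$, we have
$$
R(x)=1-2s(1+8x_1^2)+16x_1s^2+x_2x_3\big(2c^2x_1^2-2(64+12c+c^2)x_1+8\big).
$$
On an edge and on a median of the face $F=\{x\in S:x_1+s=1\}$, this becomes
\begin{align}
\label{Edge}
R(1-s,s,0)&=1-18s+48s^2-32s^3=T_3(1-2s),\\
\label{Median}
R(1-2y,y,y)&=1-y(1-2y)(36+24cy+4c^2y^2)=1-36\,y(1-2y)(y/\tau-1)^2 .
\end{align}
Both expressions stay in $[-1,1]$, the second by the choice of $\tau$. For fixed $x_1$ and $s$,
the polynomial $R$ is affine in $x_2x_3\in[0,s^2/4]$, and on $F$ its values at the endpoints are
given by \eqref{Edge} and \eqref{Median}. So $|R|\le1$ on $F$. Every point of $S$ has the form
$(x_1,tx_2,tx_3)$ with $x\in F$ and $t\in[0,1]$, and
$$
R(x_1,tx_2,tx_3)=(1-t)^2+2t(1-t)\big[1-s(1+8x_1^2)\big]+t^2R(x).
$$
This is a convex combination of three numbers in $[-1,1]$, since $4sx_1\le1$ yields
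$0\le s(1+8x_1^2)\le s+2x_1\le2$.

The second step is to exclude a $q\in\cP_3^3$, symmetric in $x_2,x_3$, with $\|R-q\|_S<1$.
At the vertex $e_1=(1,0,0)$, such a $q$ is positive and has $\partial_2q=\partial_3q$.
The two cubic polynomials
$$
A_1(z):=z^3q\Big(1-\frac1z,\frac1z,0\Big),\qquad
A_2(z):=z^3q\Big(1-\frac1z,\frac1{2z},\frac1{2z}\Big)
$$
therefore both begin with $q(e_1)z^3+(\partial_2q-\partial_1q)(e_1)z^2$, so their roots have the
same sum. By \eqref{Edge}, the signs of $A_1$ at $1,\ 4/3,\ 4,\ +\infty$ are $-,+,-,+$.
Its roots thus add up to more than $1+4/3+4>6$. By \eqref{Median}, the signs of $A_2$ at
$-\infty,\ 1,\ 1/(2\sigma),\ 1/(2\tau)$ are $-,+,-,+$. Its roots thus add up to less than
$1+2+5/2<6$. This is a contradiction.
\end{proof}

\section{Conclusion}

The convergence theorem of \cite{DFJKLX}, together with the Positivstellensatz it contains, follows
from three algebraic identities, the trivial bound on Fourier coefficients, and compactness,
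with one finite-dimensional separation for the dual program. Spectral theory, maximal modules,
pure states, P\'olya's theorem, and approximation kernels are all avoided. Like the theorem it
proves, the argument is qualitative. For rates of convergence, we refer to \cite{GKV,BGH,ZG}.

\end{document}
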